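# A short proof of strong convergence for the dynamic mode decomposition based on the total least squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aishima proved that, under a noise model suited to the Koopman operator, the eigenpairs computed by the total least squares dynamic mode decomposition converge with probability one. That proof rests on the consistency theory of rank-deficient total least squares, a Jordan form argument, and perturbation theory for invariant subspaces. We give a short, self-contained proof that needs none of these. The idea is that every subsequential limit of the algorithm is a run of the same algorithm on exact data. No hypothesis is added, and multiple and defective eigenvalues need no separate treatment.

**Keywords** dynamic mode decomposition, total least squares, eigenvalue problems, strong convergence, compactness

## 1. Introduction

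The dynamic mode decomposition (DMD) [1] estimates eigenpairs of an unknown matrix $A$ from snapshot matrices $X,Y$ with $AX\approx Y$. When both matrices are noisy, ordinary least squares is biased, and a variant based on the total least squares (TLS) was proposed in [2, 3] as a remedy.

Aishima [4] justified this variant asymptotically. The main result, [4, Theorem 13], says that with probability one the computed eigenvalues converge to eigenvalues of $A$, and the computed vectors accumulate only in the corresponding invariant subspaces. Most of the analytic work is imported from the consistency theorems of Gleser [5] and of Park and O'Leary [6].

Here we prove the theorem directly, together with its full-rank version [4, Theorem 11]. Besides basic linear algebra and integration, we use three textbook facts.

- **(F1)** Averages of i.i.d. integrable random variables converge to their mean with probability one.
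- **(F2)** A bounded sequence in a finite-dimensional space has a convergent subsequence.
- **(F3)** If monic polynomials of a fixed degree converge coefficientwise, their roots can be numbered so as to converge to the roots of the limit, counted with multiplicity. In particular, the ordered eigenvalues of a symmetric matrix are continuous in its entries.

Section 2 recalls the dynamical background, and Section 3 states the algorithm and the model. Section 4 reviews the earlier proofs. Two lemmas are proved in Section 5, and the theorem follows in Section 6. Section 7 concludes.

## 2. Koopman background

Consider a dynamical system $z\mapsto f(z)$ and a vector $g$ of $m$ observables. Suppose that $g=\sum_{i=1}^r\psi_ic_i$, where the vectors $c_i$ are linearly independent and the $\psi_i$ are Koopman eigenfunctions, so that $\psi_i\circ f=\lambda_i\psi_i$. Any matrix $A$ with $Ac_i=\lambda_ic_i$ then satisfies $g(f(z))=Ag(z)$.

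The exact snapshots therefore lie in an $r$-dimensional subspace that is invariant under $A$. The DMD seeks the eigenpairs of $A$ on that subspace. Below we keep the invariance but do not assume diagonalizability.

## 3. Total least squares DMD and the noise model

We study the method of [3] in the form used in [4]. SVD stands for singular value decomposition, and $\mathcal R(\cdot)$ is the range of a matrix.

**Algorithm 1** (Total least squares DMD)

Input: $X,Y\in\mathbb R^{m\times n}$ and $r\le\min(m,n)$.

1. Set $Z=[X^\top,Y^\top]^\top$.
2. Let $Q\in\mathbb R^{n\times r}$ consist of the leading $r$ right singular vectors of $Z$.
3. Set $\hat X=XQ$ and $\hat Y=YQ$.
4. Take an SVD $\hat X=U\Sigma V^\top$, with $U\in\mathbb R^{m\times r}$ and $\Sigma,V\in\mathbb R^{r\times r}$.
5. Set $\tilde A=U^\top\hat YV\Sigma^{-1}$.
6. Return the eigenvalues $\lambda_i^{(n)}$ of $\tilde A$ and the vectors $w_i^{(n)}=U\tilde w_i^{(n)}$, where $\tilde w_i^{(n)}$ is an eigenvector or generalized eigenvector of $\tilde A$ for $\lambda_i^{(n)}$.

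Wherever a choice is not unique, it may be made arbitrarily. The dependence of the matrices on $n$ is usually suppressed.

**Problem 1** Let $A\in\mathbb R^{m\times m}$ and $\bar x_1,\bar x_2,\ldots\in\mathbb R^m$ be unknown and deterministic, and let $e_1,e_2,\ldots\in\mathbb R^{2m}$ be random. Put
$$
\bar X=[\bar x_1,\ldots,\bar x_n],\quad \bar Y=A\bar X,\quad \bar Z=[\bar X^\top,\bar Y^\top]^\top,\quad N=[e_1,\ldots,e_n].
$$
Estimate eigenpairs of $A$ from $Z=[X^\top,Y^\top]^\top=\bar Z+N$.

**Assumption 2** The $e_j$ are i.i.d. with mean $0$ and covariance $\sigma^2I$. The limit $S=\lim_{n\to\infty}n^{-1}\bar X\bar X^\top$ exists, and Algorithm 1 is run with $r=\operatorname{rank}(S)\ge1$.

Under this assumption, [4] considers three cases.

- **(a)** $r=m$ [4, Theorem 11].
- **(b)** $\operatorname{rank}(\bar Z)=r<m$ for large $n$ [4, Theorem 12].
- **(c)** As in (b), and also $\mathcal R(\bar X)=\mathcal R(\bar Y)$ for large $n$ [4, Theorem 13].

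Let $\mathcal L=\mathcal R(S)$. The spaces $\mathcal R(\bar X)$ increase with $n$, so they eventually equal one subspace, which contains $\mathcal L$. In all three cases its dimension is at most $r$. Hence $\mathcal R(\bar X)=\mathcal L$ for large $n$. In particular, all solutions $A$ of $A\bar X=\bar Y$ agree on $\mathcal L$, and in cases (a) and (c) we have
$$
A\mathcal L\subseteq\mathcal L. \tag{1}
$$

## 4. Earlier proofs [4–7]

The argument in [4] identifies $\hat A=\hat YV\Sigma^{-1}U^\top$ with the minimum norm solution of a rank-constrained TLS problem. It then quotes the convergence of that solution from [5, Lemma 3.3] and [6, Lemma 4.6]. A Jordan decomposition identifies the target eigenpairs [4, Lemma 9], and perturbation theory for invariant subspaces gives their convergence.

The most direct proof of the quoted step known to us is Aishima's later one [7], written for a more general model that allows some noise-free samples. It has three stages.

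1. The limit of the Gram matrix is found by Abel summation and Kolmogorov's criterion for independent, non-identically distributed variables [7, Lemmas 2 and 3].
2. The Davis–Kahan theorem gives convergence of the eigenspace for the smallest eigenvalues [7, Lemma 4].
3. The estimator is written through the Moore–Penrose inverse of a block of those eigenvectors. The block is shown to have full rank, and the limit is identified as the minimum norm solution [7, Section 4].

Of this whole chain we keep only the Gram matrix limit, which is due to Gleser [5, Lemma 3.1]. We prove it by two classical devices: Rajchman's passage to perfect squares (see [8, Section 5.1]) and interpolation by monotonicity, as in Etemadi [9]. Everything after that is replaced by one passage to the limit in Algorithm 1.

Extracting convergent subsequences of eigenvector matrices is also a standard device, and as we recall it appears in [5]. The saving here comes from applying it to the factors that the algorithm itself forms. Our account of [5, 6] follows [4, 7]. Aishima has also treated a projected variant of the algorithm [10], whose proof we have not been able to compare with ours.

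## 5. Proposed argument

Define
$$
J=\begin{bmatrix}I\\A\end{bmatrix},\qquad H=JSJ^\top,\qquad H_n=n^{-1}ZZ^\top-\sigma^2I.
$$
Since $J$ is injective, $H$ is positive semidefinite of rank $r$. Probability enters only through the first lemma.

**Lemma 3** Under Assumption 2, $H_n\to H$ with probability one.

**Proof** Let $\bar z_j=J\bar x_j$ and $C_n=\bar ZN^\top=\sum_{j\le n}\bar z_je_j^\top$. Then
$$
ZZ^\top=\bar Z\bar Z^\top+NN^\top+C_n+C_n^\top .
$$
We have $n^{-1}\bar Z\bar Z^\top\to H$ by assumption, and $n^{-1}NN^\top\to\sigma^2I$ with probability one by (F1). Since $\mathbb E(e_j^\top e_l)=0$ for $j\ne l$,
$$
\mathbb E\|C_n\|_F^2=2m\sigma^2\operatorname{tr}(\bar Z\bar Z^\top)=O(n).
$$
Thus $\sum_k\|k^{-2}C_{k^2}\|_F^2$ has finite expectation, so its terms tend to $0$ with probability one. This proves the claim along the squares $n=k^2$.

For any vector $v$, the quantity $q_n=v^\top ZZ^\top v=\sum_{j\le n}\bigl(v^\top(\bar z_j+e_j)\bigr)^2$ is nondecreasing in $n$. Hence
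$$
\frac{q_{k^2}}{(k+1)^2}\le\frac{q_n}{n}\le\frac{q_{(k+1)^2}}{k^2}\qquad\bigl(k^2\le n<(k+1)^2\bigr).
$$
Whenever $H_{k^2}\to H$, both bounds tend to $v^\top(H+\sigma^2I)v$. So $v^\top H_nv\to v^\top Hv$ for every $v$, and $H_n\to H$ by polarization. (QED)

The second lemma is deterministic and is the heart of the proof.

**Lemma 4** Suppose that $H_n\to H$. Then every subsequence of the indices $n$ has a further subsequence along which $\Sigma$ is nonsingular and
$$
U\to U_*,\qquad \hat YV\Sigma^{-1}\to AU_*, \tag{2}
$$
where the columns of $U_*$ are an orthonormal basis of $\mathcal L$.

**Proof** Divide $X$ and $Y$ by $\sqrt n$. This rescales $\hat X,\hat Y,\Sigma$ by a common factor and does not affect the claim. Now $H_n=ZZ^\top-\sigma^2I$.

Let $D$ be the diagonal matrix of the $r$ largest eigenvalues of $H_n$, in decreasing order. By (F3), $D\to D_*$, whose diagonal consists of the $r$ positive eigenvalues of $H$. The definition of $Q$ gives $Z^\top ZQ=Q(D+\sigma^2I)$. Therefore $\hat Z=ZQ=[\hat X^\top,\hat Y^\top]^\top$ satisfies
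$$
H_n\hat Z=\hat ZD,\qquad \hat Z^\top\hat Z=D+\sigma^2I. \tag{3}
$$

The second identity shows that $\hat Z$ is bounded. Thus $\hat X,\hat Y,U,\Sigma,V$ are bounded matrices whose sizes do not depend on $n$. By (F2), they all converge along a further subsequence. Mark the limits by a star. Then (3) gives
$$
\begin{bmatrix}\hat X_*\\ \hat Y_*\end{bmatrix}
=H\hat Z_*D_*^{-1}
=\begin{bmatrix}S\\ AS\end{bmatrix}J^\top\hat Z_*D_*^{-1},
\qquad \operatorname{rank}(\hat Z_*)=r.
$$
The limiting data are therefore exact: $\hat Y_*=A\hat X_*$ and $\mathcal R(\hat X_*)\subseteq\mathcal L$.

Since $\hat Z_*=J\hat X_*$ has rank $r$, so does $\hat X_*=U_*\Sigma_*V_*^\top$. Hence $\Sigma_*$ is nonsingular, and the orthonormal columns of $U_*$ span $\mathcal L$. After finitely many terms are dropped, $\Sigma$ is nonsingular too, and
$$
\hat YV\Sigma^{-1}\to A\hat X_*V_*\Sigma_*^{-1}=AU_* .
$$
(QED)

## 6. Convergence of the eigenpairs

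By (1), the following theorem contains [4, Theorems 11 and 13]. When complex vectors occur, $\mathcal L$ is understood as its complex span.

**Theorem 5** (Strong convergence) Apply Algorithm 1 to Problem 1 under Assumption 2, and suppose that $A\mathcal L\subseteq\mathcal L$. Let $\lambda_1,\ldots,\lambda_r$ be the eigenvalues of $A|_{\mathcal L}$, counted with algebraic multiplicity. With probability one, the following hold.

1. The algorithm is well defined for all large $n$.
2. The computed eigenvalues can be numbered so that $\lambda_i^{(n)}\to\lambda_i$ for $i=1,\ldots,r$.
3. For any such numbering, every accumulation point $w$ of $w_i^{(n)}$ lies in $\mathcal L$ and in the invariant subspace $\ker(A-\lambda_iI)^r$. If the $\tilde w_i^{(n)}$ are ordinary eigenvectors, then $Aw=\lambda_iw$.

**Proof** By Lemma 3, it suffices to consider an outcome for which $H_n\to H$. Lemma 4 rules out a subsequence on which $\Sigma$ is always singular. This proves part 1.

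Along any subsequence satisfying (2), we have
$$
\tilde A\to B:=U_*^\top AU_*,\qquad AU_*=U_*B, \tag{4}
$$
where the last equality follows from $A\mathcal L\subseteq\mathcal L$. Thus $B$ represents $A|_{\mathcal L}$, and $\det(tI-B)=\prod_i(t-\lambda_i)$ whichever subsequence was taken. Every subsequence can be refined to satisfy (2), so $\det(tI-\tilde A)\to\prod_i(t-\lambda_i)$ coefficientwise along the full sequence. Part 2 follows from (F3).

For part 3, take a subsequence along which $w_i^{(n)}\to w$, and refine it so that (2) holds. Then $\tilde w_i^{(n)}=U^\top w_i^{(n)}$ converges to some $\tilde w$, and $w=U_*\tilde w\in\mathcal L$. We have $(\tilde A-\lambda_i^{(n)}I)^k\tilde w_i^{(n)}=0$ with $k=r$, or with $k=1$ for ordinary eigenvectors. Passing to the limit and using (4), we obtain
$$
(A-\lambda_iI)^kw=U_*(B-\lambda_iI)^k\tilde w=0.
$$
(QED)

If the $\tilde w_i^{(n)}$ have unit length, so do the $w_i^{(n)}$. Accumulation points then exist and are nonzero.

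This completes the proof of the main theorem. The same argument also settles case (b), in which (1) may fail. Let $P$ be the orthogonal projector onto $\mathcal L$. In cases (a)–(c) and for large $n$, the solutions $A'$ of $A'\bar X=\bar Y$ are the matrices with $A'P=AP$. The one of minimum Frobenius norm is $AP$, because $\|A'\|_F^2=\|AP\|_F^2+\|A'(I-P)\|_F^2$.

**Theorem 6** Apply Algorithm 1 to Problem 1 under Assumption 2 alone. With probability one, the following hold.

1. $\hat A=\hat YV\Sigma^{-1}U^\top\to AP$.
2. The conclusions of Theorem 5 hold with $PA$ in place of $A$, and the limits $\lambda_i$ are eigenvalues of $AP$.
3. If the $w_i^{(n)}$ have unit length, every accumulation point of $\hat Aw_i^{(n)}$ lies in $\ker(AP-\lambda_iI)^r$, and it is nonzero when $\lambda_i\ne0$.

**Proof** Along any subsequence satisfying (2), $\hat A\to AU_*U_*^\top=AP$. This limit does not depend on the subsequence, which proves part 1.

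The identity $PAU_*=U_*B$ holds without (1), so the proof of Theorem 5 applies with $PA$ in place of $A$. Moreover, $AP=(AU_*)U_*^\top$ and $B=U_*^\top(AU_*)$ give $\det(tI-AP)=t^{m-r}\det(tI-B)$. This proves part 2.

By (F2) and parts 1 and 2, an accumulation point in part 3 has the form $APw=Aw$, where $w\in\mathcal L$ is a unit vector with $(PA-\lambda_iI)^rw=0$. Then $(AP-\lambda_iI)^rAw=A(PA-\lambda_iI)^rw=0$. If $Aw=0$, then $(-\lambda_i)^rw=0$, so $\lambda_i=0$. (QED)

Part 1 recovers the two convergence statements that [4] imports from [5, 6]. Part 2 contains the eigenvalue assertion of [4, Theorem 12].

The vector assertion of [4, Theorem 12] needs a correction, which part 3 supplies. To see why, take
$$
\bar x_j=\begin{pmatrix}1\\0\end{pmatrix}\quad(j\ge1),\qquad A=AP=\begin{pmatrix}1&0\\1&0\end{pmatrix},\qquad r=1.
$$
This is case (b). Here $\lambda_1^{(n)}\to1$, and the unit vectors $w_1^{(n)}$ accumulate in the span of $(1,0)^\top$. However, the invariant subspace of $AP$ for the simple eigenvalue $1$ is spanned by $(1,1)^\top$. The difference between $w_i^{(n)}$ and $\hat Aw_i^{(n)}$ is the known difference between projected and exact DMD modes [11]. The example violates (1), so it does not affect [4, Theorems 11 and 13].

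## 7. Concluding remarks

The strong convergence of the total least squares DMD follows from the limit of one Gram matrix and the two identities (3). The proof handles the full-rank and rank-deficient cases together. It uses no TLS optimality theory, generalized inverse, Jordan form, or perturbation theorem for subspaces.

The noise enters only through three properties: $\mathbb E\|e_j\|^2=2m\sigma^2$, $\mathbb E(e_j^\top e_l)=0$ for $j\ne l$, and $n^{-1}NN^\top\to\sigma^2I$ with probability one. The proof therefore also covers a single noisy trajectory, which Assumption 2 excludes. There $e_j=[\xi_j^\top,\xi_{j+1}^\top]^\top$, with the $\xi_j\in\mathbb R^m$ i.i.d. of mean $0$ and covariance $\sigma^2I$. The first two properties are immediate, and the third follows by applying (F1) to odd and even $j$ separately. Theorems 5 and 6 hold unchanged for this noise.

## References

[1] P. J. Schmid, Dynamic mode decomposition of numerical and experimental data, J. Fluid Mech., 656 (2010), 5–28.

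[2] S. T. M. Dawson, M. S. Hemati, M. O. Williams and C. W. Rowley, Characterizing and correcting for the effect of sensor noise in the dynamic mode decomposition, Exp. Fluids, 57 (2016), 42.

[3] M. S. Hemati, C. W. Rowley, E. A. Deem and L. N. Cattafesta, De-biasing the dynamic mode decomposition for applied Koopman spectral analysis of noisy datasets, Theor. Comput. Fluid Dyn., 31 (2017), 349–368.

[4] K. Aishima, Strong convergence for the dynamic mode decomposition based on the total least squares to noisy datasets, JSIAM Letters, 12 (2020).

[5] L. J. Gleser, Estimation in a multivariate "errors in variables" regression model: large sample results, Ann. Statist., 9 (1981), 24–44.

[6] S. Park and D. P. O'Leary, Implicitly-weighted total least squares, Linear Algebra Appl., 435 (2011), 560–577.

[7] K. Aishima, Strong consistency of an estimator by the truncated singular value decomposition for an errors-in-variables regression model with collinearity, arXiv:2311.17407, 2023.

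[8] K. L. Chung, A Course in Probability Theory, 3rd ed., Academic Press, San Diego, 2001.

[9] N. Etemadi, An elementary proof of the strong law of large numbers, Z. Wahrsch. Verw. Gebiete, 55 (1981), 119–122.

[10] K. Aishima, Strong consistency of the projected total least squares dynamic mode decomposition for datasets with random noise, Japan J. Indust. Appl. Math., 40 (2023).

[11] J. H. Tu, C. W. Rowley, D. M. Luchtenburg, S. L. Brunton and J. N. Kutz, On dynamic mode decomposition: theory and applications, J. Comput. Dyn., 1 (2014), 391–421.
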